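# THE COST OF PROPER EFFICIENCY FOR PSEUDOCONVEX VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duality for vector valued programs survives when convex objectives are replaced by pseudoconvex ones. It is shown that fast computation of properly efficient points does not. For $k$ Lipschitz pseudoconvex objectives on an $n$-cube, given by a value and gradient oracle, an efficient value can be found to within $\varepsilon$ with a number of queries polynomial in $k$, $n$ and $\log(1/\varepsilon)$. For a properly efficient value with any fixed tradeoff bound $M>k-1$, the worst case number of queries is $(\log(1/\varepsilon))^{\Theta(k)}$. Here $k$ is large and fixed, $\varepsilon\to0$, and $n$ is a suitable constant multiple of $\log(1/\varepsilon)$. The lower bound holds for randomized algorithms, however large $M$ is.

2020 *Mathematics subject classification*: primary 90 C 29; secondary 90 C 26, 90 C 60.
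*Keywords*: vector valued programming, proper efficiency, pseudoconvexity, oracle complexity.

## 1. Introduction

The vector optimization problem to be considered is

(PV) minimize $f(x)$ subject to $x\in X=[-1,1]^n$,

where $f:\mathbb R^n\to\mathbb R^k$ is continuously differentiable and $k\geqslant2$. A point $x^*\in X$ is efficient if $z\in X$ and $f(z)\leqslant f(x^*)$ imply $f(z)=f(x^*)$. It will be called *$M$-proper* if

$$f_i(x^*)-f_i(z)\leqslant M\max_j\,(f_j(z)-f_j(x^*))_+\quad\text{for all }z\in X\text{ and all }i,\tag{1}$$

where $t_+=\max(t,0)$. The properly efficient points of Geoffrion [7] are those which are $M$-proper for some $M$. Every minimizer of $f_1+\dots+f_k$ is $(k-1)$-proper. For convex objectives, therefore, one convex minimization produces a point with bounded tradeoffs.

A function $f_i$ is pseudoconvex if $f_i(z)<f_i(x)$ implies $(z-x)^t\nabla f_i(x)<0$. Weir [20] carried the duals of Wolfe [21] and of Mond and Weir [15] over to vector programs, first for convex and then for pseudoconvex objectives. Each of his strong duality theorems starts from a properly efficient point, and it is natural to ask whether such a point can still be found in the pseudoconvex case. Minimizing a sum of pseudoconvex functions is NP-hard, see Matsui [14]. This does not settle the question, since an $M$-proper point need not minimize the sum and $M$ may be chosen generously.

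Scalarizations which yield properly efficient points have been widely studied, see Zamani and Soleimani-damaneh [22]. Approximate solutions with a prescribed $M$ are treated by Kesarwani *et al.* [12], and approximation of the whole efficient frontier by Papadimitriou and Yannakakis [18]. In the oracle model of Nemirovsky and Yudin [17], the closest lower bounds appear to be those for stationary points, see Vavasis [19], Carmon *et al.* [4], Bubeck and Mikulincer [2], and Hollender and Zampetakis [10]. These concern unrestricted nonconvex functions and a tolerance on the gradient which tends to zero. In the present problem every objective is easy to minimize, and the tolerance $M$ is fixed and arbitrarily large.

In this paper the number of value and gradient queries needed is determined up to a constant factor in the exponent. The objectives are pseudoconvex with gradients of norm at most one, and the accuracy $\varepsilon$ is measured in objective space. Section 2 shows that polynomially many queries in $k$, $n$ and $\log(1/\varepsilon)$ suffice for an efficient point. In contrast, fix $k>128$ and $M>k-1$, and let $n$ be a sufficiently large constant multiple of $\log(1/\varepsilon)$. Then, for small $\varepsilon$, the worst case number of queries for an $M$-proper point lies between

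$$(\log(1/\varepsilon))^{k/64-2}\quad\text{and}\quad O\big((\log(1/\varepsilon))^{k+4}\big)$$

(Theorems 2.3 and 4.2). Thus no algorithm making polynomially many queries can guarantee any tradeoff bound that depends only on $k$. For the lower bound, Section 3 constructs a frontier on which the points with moderate tradeoffs are hidden. Section 4 shows that every frontier whose slopes are bounded and bounded away from zero is, to accuracy $\varepsilon$, the frontier of a pseudoconvex program in $O(\log(1/\varepsilon))$ variables.

## 2. Upper bounds for pseudoconvex programs

We write $e=(1,\dots,1)^t$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

DEFINITION. The problem (PV) is *admissible* if each $f_i$ is pseudoconvex on $X$ and $|\nabla f_i|\leqslant1$ there. A *query* at $x\in X$ returns $f(x)$ and $\nabla f(x)$. A point $x\in X$ is an *$\varepsilon$-approximation* to $x^*$ if $\|f(x)-f(x^*)\|\leqslant\varepsilon$.

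In this section (PV) is admissible, $0<\varepsilon<1$ and $D=\log_2(2n/\varepsilon)$. We begin with the standard solution of the gap problem of [18].

LEMMA 2.1. *Given $b\in\mathbb R^k$ and $\delta>0$, $O(n^2\log(2+n/\delta))$ queries suffice either to find $x\in X$ with $f(x)\leqslant b+\delta e$, or to establish that no $x\in X$ has $f(x)\leqslant b$.*

PROOF. Apply the central cut ellipsoid method [8] to $K=\{x\in X:f(x)\leqslant b+\delta e\}$, starting from the ball of radius $\sqrt n$. A centre $y\notin X$ is cut off by a facet of $X$. If $y\in X$ and $f_i(y)>b_i+\delta$, then $(z-y)^t\nabla f_i(y)<0$ for all $z\in K$. This gives a cut, or shows that $K$ is empty. Each cut multiplies the volume by at most $\exp(-1/(2n+2))$. If some $x\in X$ has $f(x)\leqslant b$, then $K$ contains a cube of side $\min(1,\delta/\sqrt n)$, and the bound follows.

THEOREM 2.2. (Efficiency). *An $\varepsilon$-approximation to an efficient point can be found with $O(k^3n^2D^3)$ queries, the implied constant being absolute.*

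PROOF. Let $s=\lceil\log_2(4\sqrt n/\varepsilon)\rceil$, $\delta_i=2^{-(s+2)i}\varepsilon$ and $x^0=0$. We construct $x^1,\dots,x^k$ so that the vectors $b^i=f(x^i)+\delta_ie$ satisfy

$$b^i\leqslant b^{i-1},\qquad f_i(z)\geqslant b^i_i-\varepsilon\quad\text{whenever }z\in X,\ f(z)\leqslant b^i.\tag{2}$$

Given $x^{i-1}$, put $\delta=\delta_i$. For integers $0\leqslant r\leqslant2^{s+1}$ let

$$\mu(r)=\min\{f_i(z):z\in X,\ f(z)\leqslant f(x^{i-1})+r\delta e\}.$$

For any given $r$, bisection on the $i$th level, with $O(kD)$ applications of Lemma 2.1, gives $z_r\in X$ such that

$$f(z_r)\leqslant f(x^{i-1})+(r+1)\delta e,\qquad f_i(z_r)\leqslant\mu(r)+2\delta.$$

The drop in $f_i(z_r)$ from $r=0$ to $r=2^{s+1}$ is at most $2\sqrt n$. Halve this interval $s$ times, always keeping a half with the smaller drop. We obtain $r$ with $f_i(z_r)-f_i(z_{r+2})\leqslant\varepsilon/2$, and set $x^i=z_r$. Then $b^i\leqslant f(x^{i-1})+(r+2)\delta e\leqslant b^{i-1}$, and $f(z)\leqslant b^i$ implies

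$$f_i(z)\geqslant\mu(r+2)\geqslant b^i_i-\varepsilon/2-3\delta\geqslant b^i_i-\varepsilon.$$

This proves (2). By compactness there is an efficient $x^*$ with $f(x^*)\leqslant f(x^k)$, and (2) gives $f(x^*)\geqslant f(x^k)-\varepsilon e$. Lemma 2.1 was used $O(k^2D^2)$ times, at a cost of $O(kn^2D)$ queries each.

THEOREM 2.3. (Proper Efficiency). *Let $M>k-1$. An $\varepsilon$-approximation to an $M$-proper point can be found with $O(n^2D^{k+2})$ queries, the implied constant depending on $k$ and $M$.*

PROOF. We use successive perturbations, as in the variational principles of Ekeland [6] and Borwein and Preiss [1]. Let $\theta=1-(k-1)/M$ and $\varepsilon_j=2^{1-j}k\sqrt n$. Choose $J=O(D)$ so that $\kappa=\theta/(J+1)$ satisfies $\varepsilon_J/\kappa\leqslant\varepsilon$. Put

$$V_0(b)=e^tb,\qquad V_{j+1}(b)=V_j(b)+\kappa\|b-f(x^j)\|\quad(0\leqslant j\leqslant J),$$

where $x^j$ minimizes $V_j\circ f$ on $X$ to within $\varepsilon_j$. Any point will serve as $x^0$. A minimizer $z$ of $V_{j+1}\circ f$ satisfies

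$$\|f(z)-f(x^j)\|\leqslant\varepsilon_j/\kappa.\tag{3}$$

For $j<J$, cover the cube (3) by a grid of mesh $\delta=\varepsilon_{j+1}/(2k+2)$, and apply Lemma 2.1 at its $O(D^k)$ points. One application returns $x$ with $f(x)\leqslant f(z)+2\delta e$. Since $V_{j+1}$ is nondecreasing and has Lipschitz constant at most $k+1$, the best point returned may be taken as $x^{j+1}$. The total number of queries is as stated.

Let $x^*$ minimize $V_{J+1}\circ f$. By (3), $x^J$ is an $\varepsilon$-approximation to $x^*$. By the triangle inequality,

$$e^t(f(x^*)-f(z))\leqslant\theta\|f(x^*)-f(z)\|\qquad(z\in X).$$

If (1) failed at $z$, the norm on the right would equal the largest gain $G>0$, and every loss would be less than $G/M$. The left side would then exceed $G-(k-1)G/M=\theta G$. Thus $x^*$ is $M$-proper.

REMARK 2.4. If $f$ is convex, minimize $e^tf$ to within $\theta\varepsilon$ by the ellipsoid method, and apply the last paragraph with $J=0$. Then $O(n^2\log(2kn/(\theta\varepsilon)))$ queries suffice.

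## 3. Frontiers with hidden tradeoffs

In this section the dimensions and $M$ are fixed, and $N$ is a sufficiently large integer. Implied constants, and positive constants denoted by $c$, do not depend on $N$.

The first lemma uses a hidden path, as in [9] and [19], with the usual argument that each query advances one step along it [4]. The links of the path are given widely differing lengths. This keeps the ratio of the largest gradient to the smallest visible one at $O(N^2)$, with an exponent independent of the dimension.

LEMMA 3.1. *Let $d\geqslant3$ and $T=\lfloor N^{d/2-1}\rfloor$. There is a random $C^1$ function $H$ on $\mathbb R^d$ with the following properties.*

(i) *$H(x)=|x|^2$ for $|x|\geqslant1$. On the unit ball $|H|\leqslant2$ and $|\nabla H|=O(N^2)$. The gradient has Lipschitz constant at most $3^N$.*

(ii) *Let a* probe *at $x$ return the restriction of $H$ to the ball of radius $2^{-N}$ about $x$, and call it* successful *if $|\nabla H(x)|<1$. An algorithm making fewer than $T$ probes makes a successful one with probability $O(1/N)$.*

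PROOF. *Construction.* Let $\operatorname{ord}(j)$ be the exponent of $2$ in $j$, and put $L_j=N^{2\operatorname{ord}(j)+2}$. An interval of positive integers containing no multiple of $2^a$ has at most $2^{a-1-s}$ members of order $s<a$. Hence, over such an interval,

$$\sum L_j\leqslant2N^{2a}.\tag{4}$$

Choose $v_1,\dots,v_T$ independently and uniformly among the unit vectors at an angle of at most $1/100$ to the positive first axis. Put

$$p_0=0,\qquad p_j=p_{j-1}+L_jv_j,\qquad g_j(x)=|x-p_j|-\sum_{l=1}^j(L_l+N).$$

By the triangle inequality,

$$0\leqslant g_h-g_i\leqslant3\sum_{h<l\leqslant i}L_l\qquad(h\leqslant i).\tag{5}$$

Let $I_j$ be the segment from $p_{j-1}$ to $p_j$, and define

$$a_j(x)=1+\frac{v_j^t(x-p_{j-1})}{N},\qquad\rho_j(x)=\frac{\operatorname{dist}(x,I_j)}{a_j(x)},\qquad\Omega_j=\{a_j>0,\ \rho_j\leqslant2\}.$$

The function $\rho_j$ is quasiconvex where $a_j>0$, and $\Omega_j$ is compact. Let $\beta(\rho)$ equal $1$, $1-2(\rho-1)^2$, $2(2-\rho)^2$ and $0$ on $[0,1]$, $[1,\frac32]$, $[\frac32,2]$ and $[2,\infty)$ respectively. Then $\min(\beta,1-\beta)=\beta'^2/8$. Put $\chi_j=\beta(\rho_j)$ on $\Omega_j$ and $\chi_j=0$ elsewhere, and let

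$$G_0=g_0,\qquad G_j=(1-\chi_j)G_{j-1}+\chi_jg_j.$$

By (5), $g_j\leqslant G_j\leqslant g_0$.

*The earlier links.* Fix $x\in\Omega_j$ and let $r=|x-p_{j-1}|$. Since $\operatorname{dist}(x,I_j)\leqslant2(1+r/N)$,

$$x=p_{j-1}+rv_j+O(1+r/N),\qquad|x-p_j|=L_j-r+O(1+r/N).\tag{6}$$

Consequently

$$a_j(x)=(1+O(1/N))(1+r/N),\qquad g_{j-1}(x)-g_j(x)=N+2r+O(1+r/N).\tag{7}$$

Call $i$, with $1\leqslant i<j$, a *predecessor* if $\operatorname{ord}(l)<\operatorname{ord}(i)$ whenever $i<l<j$. If $i$ is not a predecessor, the first coordinate of $p_{j-1}-p_i$ is at least $0.9L_i$. By (6), in that coordinate $\Omega_i$ extends only $O(L_i/N)$ beyond $p_i$, and $\Omega_j$ only $O(1)$ behind $p_{j-1}$. Hence $x\notin\Omega_i$.

If $i$ is a predecessor, then $|p_{j-1}-p_i|\leqslant2L_i/N^2$ by (4), and there are two possibilities.

(a) If $r\leqslant L_i/(2N)$, then $\rho_i(x)<1$, so $G_i=g_i$ near $x$.

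(b) If $r>L_i/(2N)$, then $x-p_i=r(v_j+O(1/N))$. So $p_i$ is the point of $I_i$ nearest to $x$, and $L_i/N\leqslant a_i(x)\leqslant1+L_i/N+O(r/N)$. In particular $x\notin\Omega_i$ if $r>3L_i/N$.

Let $h$ be the largest predecessor of type (a), with $h=0$ if there is none. If $h=j-1$, then $G_{j-1}=g_{j-1}$ near $x$. Otherwise let $i$ be the smallest predecessor exceeding $h$. Every later predecessor $l$ has $L_l\leqslant L_i/N^2<2r/N$, so $x\notin\Omega_l$. Thus $G_{j-1}=(1-\chi_i)g_h+\chi_ig_i$ near $x$, and

$$\nabla G_{j-1}=(1-\chi_i)\nabla g_h+\chi_i\nabla g_i+\frac{g_h-g_i}{a_i}\,|\beta'(\rho_i)|\Big(\nabla g_i-\frac{\rho_iv_i}N\Big).\tag{8}$$

The largest order strictly between $h$ and $j$ is $\operatorname{ord}(i)$. So (4) and (5) give $g_h-g_{j-1}\leqslant6L_i\leqslant12Nr$, and the last coefficient in (8) is $O(N)$. The three vectors in (8), and also $\nabla g_{j-1}$, make angles of at most $1/100+O(1/N)$ with the first axis.

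In both cases, if $x\neq p_{j-1}$, the vector $q=\nabla G_{j-1}(x)$ makes an angle of at most $1/10$ with $\nabla g_{j-1}(x)$. Using (7), we also have

$$0.9\leqslant|q|=O(N),\qquad cN\leqslant\frac{G_{j-1}(x)-g_j(x)}{a_j(x)}=O(N^2).\tag{9}$$

*The gradient.* We claim that

$$\tfrac12\leqslant|\nabla G_T(x)|=O(N^2)\qquad(|x-p_T|\geqslant1).\tag{10}$$

If $x$ lies in no $\Omega_j$, then $G_T=g_0$ near $x$. Otherwise take the largest $j$ with $x\in\Omega_j$, so that $G_T=G_j$ near $x$. For $l<T$ the set $\Omega_{l+1}$ contains the unit ball about $p_l$; hence $|x-p_j|\geqslant1$. If $\rho_j(x)<1$, then $G_T=g_j$ near $x$ and (10) is clear. If not, then

$$\nabla G_T=(1-\chi_j)q+\chi_j\nabla g_j+w,\qquad w=(G_{j-1}-g_j)|\beta'(\rho_j)|\nabla\rho_j.\tag{11}$$

Since $|\nabla\rho_j|=(1+O(1/N))/a_j$, (9) gives $cN|\beta'(\rho_j)|\leqslant|w|=O(N^2)$. This proves the upper bound. As $\rho_j$ is quasiconvex and vanishes at $p_{j-1}$ and $p_j$,

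$$w^t\nabla g_{j-1}\geqslant0,\qquad w^t\nabla g_j\geqslant0.$$

The angle between $w$ and $q$ is therefore at most $\pi/2+1/10$. If $|w|\geqslant2$, it follows that $|\nabla G_T|\geqslant0.99|w|-1>\frac12$. If $|w|<2$, then $\beta'(\rho_j)=O(1/N)$, so either $\chi_j$ or $1-\chi_j$ is $O(N^{-2})$. Take the inner product of (11) with $\nabla g_{j-1}$ in the first case and with $\nabla g_j$ in the second. By (9) it exceeds $\frac12$. This proves (10).

The second derivatives of $\chi_j$ are $O(a_j^{-2})$, and none of the cones $g_l$ is used above within distance $\frac12$ of its apex. Differentiating (8) and (11) shows that $\nabla G_T$ is locally Lipschitz, with constant $O(N^2)$, on the region in (10).

In the unit ball about $p_T$ we have $G_T=g_T$. Replace $|x-p_T|$ there by $(1+|x-p_T|^2)/2$, and call the resulting function $G$. Let

$$H(x)=\Xi\big(2^{-N}G(2^Nx)\big),$$

where $\Xi(t)=2t-1$ for $t\leqslant1$ and $\Xi(t)=t^2$ for $t\geqslant1$. By (4), $\sum_{j\leqslant T}L_j=N^{O(\log N)}=o(2^N)$, and (i) follows.

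*The probes.* We work at the scale of $G$, where a probe reveals a unit ball. Let $\Omega_l^+$ be the set of points within distance $1$ of $\Omega_l$, and let $l\geqslant2$. If $x\in\Omega_l^+$, then either $|x-p_{l-1}|\leqslant N$, or by (6) $v_l$ is within $O(1/N)$ of the direction of $x-p_{l-1}$. Since $L_{l-1}\geqslant N^2$, for fixed $x$ both events have probability $O(N^{1-d})$ conditionally on $v_1,\dots,v_{l-2}$.

Fix the random choices of the algorithm, and run it with the $t$th probe answered according to $G_t$, for $t<T$. The $t$th centre then depends only on $v_1,\dots,v_{t-1}$. So, except with probability $O(T^2N^{1-d})=O(1/N)$, for every $t$ it avoids all $\Omega_l^+$ with $l>t$. In that event the run coincides with the true run, and no centre lies in $\Omega_T$. By (10) no probe is successful. This proves (ii).

The function $H$ can also be used to hide maxima and saddle points.

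LEMMA 3.2. *Let $w_0$ be a fixed smooth function on $\mathbb R$ with bounded first and second derivatives. Suppose that $w_0(t)=w_0(t_0)\pm(t-t_0)^2$ on an interval of fixed radius about each stationary point $t_0$, and that $|w_0'|$ is bounded away from zero outside these intervals. Let $w(x)=\sum_{i=1}^pw_0(x_i)$, where $p\geqslant2d-1$. Then $w$ can be altered, within the products of these intervals, to a function $\tilde w$ such that:*

(i) *$\tilde w-w$ and $\nabla\tilde w-\nabla w$ are $O(1/N)$, and $\nabla\tilde w$ has Lipschitz constant at most $4^N$;*

(ii) *one probe determines $\tilde w$ on the ball of radius $4^{-N}$ about a given point $x$, and this probe is successful if $|\nabla\tilde w(x)|<N^{-3}$.*

PROOF. Take a stationary point of $w$ as origin. Some $d$ coordinates $x'$ carry the same sign; denote the others by $x''$. With that sign, and $\gamma=N^{-3}$, add

$$\pm\zeta(x'')\big(\gamma^2H(x'/\gamma)-|x'|^2\big),$$

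where $\zeta$ is a fixed smooth function of small support, equal to $1$ near $0$. Do this at every stationary point. Part (i) follows from Lemma 3.1 (i). The probe in (ii) is made at $x'/\gamma$, and none is needed away from the alterations. If $|\nabla\tilde w(x)|<\gamma$, then $\nabla w(x)=O(1/N)$, so $x$ is within $O(1/N)$ of a stationary point. There $\nabla_{x'}\tilde w=\pm\gamma\nabla H(x'/\gamma)$, and the probe is successful.

Lemma 3.2 hides only a very small set of gradient values. We now enlarge that set by adding ever faster oscillations, tangent to the level sets of a convex function of the gradient. This is the device of Nash [16]; for its use in keeping gradients out of a given set, see Buczolich [3] and Deville and Matheron [5]. The additional requirement here is that the exceptional points must be hard to find.

THEOREM 3.3. *Let $m\geqslant128$ and $M\geqslant1$. There is $B>1$ such that, for all large $N$, there is a random $C^1$ function $\psi$ on $\mathbb R^m$ with the following properties.*

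(i) *$1/B\leqslant\partial_i\psi\leqslant B$ for each $i$, and $\nabla\psi$ has Lipschitz constant at most $2^{7N^{16}}$.*

(ii) *$\partial_i\psi(b)>2M$ if $b_i\leqslant\frac14$, and $\partial_i\psi(b)<1/(2M)$ if $b_i\geqslant\frac34$.*

(iii) *An algorithm which evaluates $\psi$ at no more than $N^{m/4-17}$ points has probability $O(1/N)$ of returning $b$ with $\nabla\psi(b)\in[1/(2M),2M]^m$.*

PROOF. Take $d=\lfloor m/2\rfloor$, and use the same $H$ throughout. For $\lambda>0$ let

$$W(\lambda)=\sum_{i=1}^m(\lambda_i-1-\log\lambda_i).$$

This function has its minimum $0$ at $e$. Its sublevel sets are compact, and it is strongly convex on each of them. Let $K$ be its maximum on $[1/(2M),2M]^m$. Fix a smooth function $\kappa$ of $\lambda$, with values in $[0,1]$, equal to $1$ where $W\leqslant K+2$ and to $0$ where $W\geqslant K+3$.

Choose $B_0>4M$ so that $W(\lambda)\geqslant K+4$ whenever some $\lambda_i$ is $B_0$ or $1/B_0$. Choose $w_0$ so that $1+w_0'(t)$ is nonincreasing and equals $B_0$ for $t\leqslant\frac14$, $2-2t$ near $\frac12$, and $1/B_0$ for $t\geqslant\frac34$. Apply Lemma 3.2 with $p=m$, and put $\psi_0(b)=e^tb+\tilde w(b)$. Apply the lemma again, with a periodic $w_0$ and $p=m-1$, to obtain a bounded function $u$ with bounded gradient.

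By compactness there are finitely many orthonormal frames such that every unit vector has, in one of them, all coordinates of modulus at least $1/(2\sqrt m)$. Put

$$\tau=2^{-N},\qquad\delta=N^{-4},\qquad S=N^{15},\qquad\Lambda_s=\tau^{-2-6s}.$$

Using the frames cyclically, we construct $\psi_1,\dots,\psi_S$, where $\nabla\psi_s$ has Lipschitz constant at most $\Lambda_s$. All gradients will stay in a fixed sublevel set of $W$, as is checked below.

*One step.* Replace $\psi_s(b)$ by $\Lambda_s\psi_s(b/\Lambda_s)$, undoing this change at the end of the step. Gradient values are unaffected, and $\lambda=\nabla\psi_s$ is now $1$-Lipschitz. Write $\nu=\nabla W(\lambda)$. In this step, subscripts $i$ refer to the current frame $o_1,\dots,o_m$.

Let $a$ be the mollification of the field $\kappa(\lambda)\nu$ at scale $\tau$. Then $a=\kappa(\lambda)\nu+O(\tau)$, and the first and second derivatives of $a$ are $O(1)$ and $O(1/\tau)$. Let $\omega$ be a smooth function of period $1$ with

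$$|\omega|\leqslant1,\qquad-5\tau\leqslant\omega'\leqslant1,\qquad\omega''=O(1/\tau),$$

and with $\omega'=1$ within distance $\tau$ of the integers.

Divide space into cubes $Q$ by the hyperplanes $b_i\in\tau\mathbb Z$. Let $\xi_Q$ be a smooth cutoff with values in $[0,1]$, supported inside $Q$ and equal to $1$ at distance at least $\tau^2$ from its boundary. Its first and second derivatives may be taken to be $O(\tau^{-2})$ and $O(\tau^{-4})$. Let $\kappa_Q$ and $\nu_Q$ be the values of $\kappa(\lambda)$ and $\nu$ at the centre of $Q$. By a fixed rule, choose an $(m-1)\times m$ matrix $P_Q$ with orthonormal rows such that $P_Q\nu_Q=0$. Define

$$\psi_{s+1}(b)=\psi_s(b)+\delta\tau\sum_ia_i(b)\,\omega(b_i/\tau)+\delta\tau^3\sum_Q\kappa_Q\,\xi_Q(b)\,u(P_Qb/\tau^3).$$

The first sum will supply progress near the faces of the cubes, where the second is cut off. The added terms have second derivatives $O(\tau^{-5})$, which gives the required bound $\Lambda_{s+1}$.

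At $b\in Q$ the gradient changes by

$$\Delta=\delta\kappa(\lambda)\Big(\sum_i\nu_i\,\omega'(b_i/\tau)\,o_i+\xi_Q(b)P_Q^t\nabla u(P_Qb/\tau^3)\Big)+O(\tau).\tag{12}$$

Thus $\Delta=O(\delta)$ always, and $\Delta=O(\tau)$ where $W(\lambda)\geqslant K+3$. Since $S\tau=o(1)$, induction shows that $W(\nabla\psi_s)\leqslant1+\sup W(\nabla\psi_0)$ for all $s$. Moreover the gradient changes by only $o(1)$ in total outside $(\frac14,\frac34)^m$. So $\psi=\psi_S$ satisfies (i) and (ii).

Since $P_Q\nu=O(\tau)$ on $Q$, strong convexity and (12) give

$$W(\lambda+\Delta)-W(\lambda)\geqslant\delta\kappa(\lambda)\sum_i\nu_i^2\,\omega'(b_i/\tau)_++c|\Delta|^2-O(\tau).\tag{13}$$

*Evaluation by probes.* In the rescaled variables, $\psi_{s+1}$ on the ball of radius $\tau^6$ about $b$ is determined by $\psi_s$ on the unit ball about $b$, together with $u$ on the balls of radius $\tau^3$ about the points $P_Qb/\tau^3$. At most $2^m$ cubes $Q$ are involved. Working from $s=0$ to $s=S$, and using Lemma 3.2 (ii), we can therefore evaluate $\psi$ near $b$ with $O(N^{15})$ probes.

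We claim that one of these probes is successful if $W(\nabla\psi(b))\leqslant K$. Suppose not. Then $|\nabla\psi_0(b)-e|\geqslant N^{-3}$, so $W(\nabla\psi_0(b))\geqslant cN^{-6}$. By (13), $W$ decreases by at most $O(\tau)$ in a step. Hence

$$cN^{-6}\leqslant W(\nabla\psi_s(b))\leqslant K+1\qquad(0\leqslant s\leqslant S).$$

At $b$ we therefore have $\kappa(\lambda)=1$ and $|\nu|\geqslant cN^{-3}$ in every step. During one cycle of frames $\nu$ changes by $O(\delta)=o(|\nu|)$. So each cycle contains a step in which $|\nu_i|\geqslant c|\nu|$ for all $i$.

In that step let $\alpha=\max_i\omega'(b_i/\tau)_+$. If $\alpha=1$ or $\alpha|\nu|\geqslant N^{-3}/2$, the first term on the right of (13) is at least $c\delta N^{-6}$. Otherwise $\xi_Q(b)=1$, and the sum in (12) has norm at most $N^{-3}/2+O(\tau)$. Since no probe was successful, $|\nabla u|\geqslant N^{-3}$ in (12), and so $|\Delta|\geqslant c\delta N^{-3}$.

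In either case $W$ increases by at least $cN^{-14}$ over the cycle. Over $N^{15}$ steps it increases by at least $cN>K$, a contradiction. This proves the claim.

Finally, an algorithm as in (iii), followed by an evaluation at its output, can be simulated with $O(N^{m/4-2})<T$ probes. Lemma 3.1 (ii) and the claim give (iii).

## 4. Lower bounds for pseudoconvex programs

It remains to make the graph of $-\psi$ the frontier of a pseudoconvex program. Frontiers can be convexified by rescaling the objectives, as in Li [13], but rapid oscillations then lead to enormous Lipschitz constants. We use additional variables instead. We must also ensure that a query reveals only a few values of $\psi$. In the next theorem implied constants depend only on $m$ and $B$.

THEOREM 4.1. (Realization). *Let $B>1$, and let $\psi$ be a $C^1$ function on $[0,1]^m$ with $1/B\leqslant\partial_i\psi\leqslant B$. Let $\sigma=2^{-J}$, where $J$ is a large integer. There are $n=O(J)$ and $C^1$ functions $f_1,\dots,f_{m+1}$ on $\mathbb R^n$, with $|\nabla f_i|\leqslant\sigma^{-6}$ on $X$, such that:*

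(i) *$f_1,\dots,f_m$ are pseudoconvex, take values in $[0,1]$ and do not depend on $\psi$, while $f_{m+1}$ is convex;*

(ii) *for each $b\in[0,1]^m$ there is $z\in X$ with $f_i(z)\leqslant b_i$ for $i\leqslant m$ and $f_{m+1}(z)\leqslant-\psi(b)+O(\sigma)$;*

(iii) *$f_{m+1}(x)\geqslant-\psi(f_1(x),\dots,f_m(x))-O(\sigma)$ for all $x\in X$;*

(iv) *each query can be answered from $O(1)$ values of $\psi$.*

PROOF. Fix $\gamma\in(0,1)$ so small that $a=(B-1/B)/(1-\gamma)<B$, and let $Z=\{0,\sigma,2\sigma,\dots,1\}$. By the lemma of Johnson and Lindenstrauss [11], any $r\geqslant2$ points of a Hilbert space can be mapped into $\mathbb R^q$, $q=O(\gamma^{-2}\log r)$, with all squared distances multiplied by factors in $[1-\gamma,1]$. Apply this to the indicator functions of $[0,s]$, $s\in Z$, in $L^2[0,1]$. After a translation we obtain $h:Z\to\mathbb R^q$, with $q=O(J)$, such that

$$h(1)=0,\qquad(1-\gamma)|s-s'|\leqslant|h(s)-h(s')|^2\leqslant|s-s'|.\tag{14}$$

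The variables will be $m$ blocks $x_i=(y_i,t_i)\in\mathbb R^q\times\mathbb R$, so that $n=m(q+1)$.

*The pseudoconvex objectives.* For $s\in Z$ and a single block $(y,t)$, put

$$\ell_s(y,t)=|h(s)|^2-2h(s)^ty-s-t,\qquad z(s)=\big(h(s),\,-|h(s)|^2-s\big).$$

By (14), $z(s)\in[-1,1]^{q+1}$ and

$$\ell_s(z(b))=|h(s)-h(b)|^2+b-s\leqslant0\qquad(b,s\in Z,\ s\geqslant b).\tag{15}$$

For real $b$ let

$$E(y,t;b)=\sigma^{-4}\sum_{s\in Z}(s-b)_+^2\,\ell_s(y,t)_+^2.$$

This function is $C^1$, convex in $(y,t)$ and nonincreasing in $b$. The equation $E(y,t;b)=b$ therefore has a unique solution $b=\phi(y,t)$, and it lies in $[0,1]$. By the implicit function theorem $\phi$ is $C^1$, with

$$\nabla\phi=\nabla_{(y,t)}E\,/\,(1-\partial_bE).$$

On the cube this is $O(\sigma^{-5}\sqrt n)$, and so has norm at most $\sigma^{-6}$.

If $\phi(x')<\phi(x)=b$ for two blocks $x$ and $x'$, then

$$E(x';b)\leqslant E(x';\phi(x'))=\phi(x')<E(x;b).$$

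Convexity of $E(\cdot\,;b)$ gives $(x'-x)^t\nabla\phi(x)<0$. Thus $\phi$ is pseudoconvex. Set $f_i(x)=\phi(x_i)$ for $i\leqslant m$. By (15),

$$\phi(z(b))\leqslant b\qquad(b\in Z).\tag{16}$$

*The convex objective.* For $g\in Z^m$ write $h(g)=(h(g_1),\dots,h(g_m))$ and $p(g)=Be^tg-\psi(g)$. The partial derivatives of $p$ lie in $[0,B-1/B]$, so (14) gives

$$|p(g)-p(g')|\leqslant a|h(g)-h(g')|^2.\tag{17}$$

Let $j(g)$ be the least $j\geqslant0$ with $g\in2^{-j}\mathbb Z^m$. For a large constant $K$, put $r_g=(K2^{-j(g)})^{1/2}$ if $j(g)\geqslant1$, and $r_g=\infty$ if $j(g)=0$. With $a'=(a+B)/2$ and $y=(y_1,\dots,y_m)$, define

$$w_g(r)=a'r^2+(B-a')(r-r_g)_+^2,$$

$$P(y)=\max_{g\in Z^m}\big\{p(g)-w_g(|y-h(g)|)\big\},\qquad F(x)=P(y)+B|y|^2+B\sum_it_i.$$

The function $Br^2-w_g(r)$ is convex and nondecreasing for $r\geqslant0$, so $F$ is convex. By (17), $P(h(g))=p(g)$. Also $w_g(r)\leqslant Br^2$. Hence, for all $g\in Z^m$,

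$$F(z(g_1),\dots,z(g_m))=-\psi(g),\qquad F(x)\geqslant-\psi(g)-B\sum_i\ell_{g_i}(x_i).\tag{18}$$

Near $X$ the function $F$ has Lipschitz constant $O(\sqrt n)$. Let $f_{m+1}$ be its mollification at scale $\sigma/n$. Then $f_{m+1}$ is smooth and convex, satisfies the gradient bound, and equals $F+O(\sigma)$ on $X$. This completes (i).

Part (ii) follows from (16) and (18) on rounding $b$ down to $Z^m$. For (iii), let $g_i$ be the least element of $Z$ with $g_i\geqslant f_i(x)+\sigma$, or $1$ if there is none. In the first case $E(x_i;f_i(x))\leqslant1$ gives $\ell_{g_i}(x_i)\leqslant\sigma$. In the second, $\ell_1(x_i)=-1-t_i\leqslant0$. Since $|g_i-f_i(x)|\leqslant2\sigma$, (18) gives (iii).

*Answering a query.* Suppose that $g$ attains the maximum defining $P(y')$, and let $r=|y'-h(g)|$. We show first that

$$r<2r_g.\tag{19}$$

Suppose not. Let $j$ be the largest integer $j\geqslant0$ with $K2^{-j}\geqslant4r^2$, or $0$ if there is none. Then $j<j(g)$ and $2^{-j}\leqslant8r^2/K$. Round $g$ to a point $g'$ of $2^{-j}\mathbb Z^m\cap[0,1]^m$. We have $r_{g'}\geqslant2r$ and $|h(g)-h(g')|\leqslant\eta r$, where $\eta=(8m/K)^{1/2}\leqslant1$. By (17), the term of $P(y')$ belonging to $g'$ exceeds the term belonging to $g$ by at least

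$$\big(a'+\tfrac14(B-a')-a\eta^2-a'(1+\eta)^2\big)r^2.$$

This is positive when $K$ is large, a contradiction. Thus (19) holds.

Now fix $y$. Let $h(g^0)$ be a point of $h(Z^m)$ nearest to $y$, and put $R=|y-h(g^0)|+\sigma$. Let $|y'-y|\leqslant\sigma$, with $g$ and $r$ as above. Comparing $g$ with $g^0$, and using (17), gives

$$a'r^2\leqslant a(r+R)^2+BR^2.$$

Since $a'>a$, we obtain $r=O(R)$, and then $\|g-g^0\|=O(R^2)$ by (14). Also, either $j(g)=0$ or $2^{-j(g)}\geqslant R^2/(16K)$. For $R\geqslant4\sigma$ this follows from (19), since $r\geqslant R-2\sigma\geqslant R/2$. For $R<4\sigma$ it follows from $2^{-j(g)}\geqslant\sigma$.

These conditions leave $O(1)$ possibilities for $g$, which can be listed without knowing $\psi$. The values of $\psi$ at them determine $P$ on the ball of radius $\sigma$ about $y$, and hence determine $f_{m+1}$ near the query point. This proves (iv).

THEOREM 4.2. (Lower Bound). *Let $k>128$ and $M\geqslant k-1$. There are positive constants $C$ and $\varepsilon_0$, depending on $k$ and $M$, such that the following holds for $\varepsilon<\varepsilon_0$ and $n\geqslant C\log(1/\varepsilon)$. Suppose that a randomized algorithm returns, for every admissible (PV), an $\varepsilon$-approximation to an $M$-proper point with probability at least $\frac12$. Then in the worst case it makes at least*

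$$(\log(1/\varepsilon))^{k/64-2}$$

*queries. This remains true if $f_1,\dots,f_{k-1}$ are known in advance and $f_k$ is convex.*

PROOF. Put

$$m=k-1,\qquad J=\lfloor\tfrac17\log_2(1/\varepsilon)\rfloor,\qquad\sigma=2^{-J},\qquad N=\lfloor(J/21)^{1/16}\rfloor.$$

Take $\psi$ from Theorem 3.3; its gradient has Lipschitz constant at most $\sigma^{-1/3}$. Take $f$ from Theorem 4.1, adding idle variables if necessary. Give the algorithm the admissible objective $\sigma^6f$. A common factor does not affect (1), and $\varepsilon\leqslant\sigma^7$. So a correct output $x$ satisfies

$$f_i(x)-f_i(z)\leqslant M\max_j(f_j(z)-f_j(x))_++(M+1)\sigma\qquad(z\in X,\ 1\leqslant i\leqslant k).\tag{20}$$

Let $b=(f_1(x),\dots,f_m(x))$, $\lambda=\nabla\psi(b)$ and $t=\sqrt\sigma$.

If $b_i>\frac14$, decrease $b_i$ by $t$ and let $z$ be given by Theorem 4.1 (ii). In passing from $x$ to $z$, objective $i$ gains at least $t$, and none of the first $m$ objectives loses. By Theorem 4.1 (iii), objective $k$ loses at most $(\lambda_i+o(1))t$. So (20) gives $\lambda_i\geqslant1/(2M)$.

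If $b_i<\frac34$, increase $b_i$ by $t$ instead. Objective $k$ now gains at least $(\lambda_i-o(1))t$, and no loss exceeds $t$. So (20) gives $\lambda_i\leqslant2M$.

By Theorem 3.3 (ii), these conclusions exclude $b_i\leqslant\frac14$ and $b_i\geqslant\frac34$. Hence both apply for every $i$, and $\nabla\psi(b)\in[1/(2M),2M]^m$.

The point $b$ is computed from $x$ without knowledge of $\psi$, and each query costs $O(1)$ values of $\psi$. By Theorem 3.3 (iii), for large $N$ the algorithm must therefore be allowed at least $cN^{m/4-17}$ queries. Finally, $N\geqslant c(\log(1/\varepsilon))^{1/16}$ and $(m/4-17)/16>k/64-2$.

COROLLARY 4.3. *Let $M(k)\geqslant k-1$ and $C(k)$ be arbitrary functions. Suppose that an algorithm finds $\varepsilon$-approximations to $M(k)$-proper points of all admissible problems, for all small $\varepsilon$, using at most $C(k)(n\log(1/\varepsilon))^{p(k)}$ queries. Then $p(k)\geqslant k/128-1$ for $k>128$. In particular, no such algorithm makes polynomially many queries.*

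PROOF. Fix $k$, take $n=O(\log(1/\varepsilon))$ in Theorem 4.2, and let $\varepsilon\to0$.

REMARK 4.4. (i) The programs used above have pseudoconvex objectives and linear constraints. They therefore satisfy the generalized convexity hypotheses and the constraint qualification of Weir's duality theorems [20, Theorems 3.4 and 3.5].

(ii) The proof uses only (20). So the lower bound also holds for the weaker task of satisfying (1) up to an additive error $\varepsilon$.

(iii) The results concern queries. They do not decide the complexity for explicitly given classes, such as linear fractional objectives. No attempt has been made to optimize the constant $64$.

## 5. Examples

The restriction $M\geqslant k-1$ is needed even for linear objectives. Take $n=k$ and

$$f_i(x)=x_i-e^tx/k.$$

If some $x_i>-1$, decreasing it by a small $t$ gains $(k-1)t/k$ in objective $i$ and loses $t/k$ in each of the others. At $x=-e$ the same change is obtained by increasing all coordinates but one. So no point is $M$-proper for $M<k-1$.

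Next consider the example of [20], normalized as

minimize $\frac12(x,x^2)^t$ subject to $-1\leqslant x\leqslant1$.

The efficient set is $[-1,0]$. For $M\geqslant2$ the $M$-proper points form the interval $[-1,-1/(2M)]$. Thus an approximation to an efficient point, however accurate, need not approximate an $M$-proper one.

Finally, for $A>0$, consider the admissible problem

minimize $(-x,\ A^{-1}\arctan Ax)^t$ subject to $-1\leqslant x\leqslant1$.

The point $x=0$ is feasible for the Mond–Weir dual of [20], with $\lambda=(\frac12,\frac12)^t$ and zero multipliers for the constraints. For convex objectives this would make it $1$-proper. Here a move to $x=1$ gains $1$ and loses less than $\pi/(2A)$, so the point is not $M$-proper for $M\leqslant2A/\pi$. For pseudoconvex programs the dual multipliers certify efficiency but give no bound on the tradeoffs.

## References

[1] J. M. Borwein and D. Preiss, 'A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions', *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

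[2] S. Bubeck and D. Mikulincer, 'How to trap a gradient flow', *Proc. 33rd Conference on Learning Theory* (2020), 940–960.

[3] Z. Buczolich, 'Solution to the gradient problem of C. E. Weil', *Rev. Mat. Iberoamericana* **21** (2005), 889–910.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, 'Lower bounds for finding stationary points I', *Math. Programming* **184** (2020), 71–120.

[5] R. Deville and É. Matheron, 'Infinite games, Banach space geometry and the eikonal equation', *Proc. London Math. Soc.* **95** (2007), 49–68.

[6] I. Ekeland, 'On the variational principle', *J. Math. Anal. Appl.* **47** (1974), 324–353.

[7] A. M. Geoffrion, 'Proper efficiency and the theory of vector maximization', *J. Math. Anal. Appl.* **22** (1968), 618–630.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization* (Springer, Berlin, 1988).

[9] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, 'Exponential lower bounds for finding Brouwer fixed points', *J. Complexity* **5** (1989), 379–416.

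[10] A. Hollender and M. Zampetakis, 'The computational complexity of finding stationary points in non-convex optimization', *Proc. 36th Conference on Learning Theory* (2023).

[11] W. B. Johnson and J. Lindenstrauss, 'Extensions of Lipschitz mappings into a Hilbert space', *Contemp. Math.* **26** (1984), 189–206.

[12] P. Kesarwani, P. K. Shukla, J. Dutta and K. Deb, 'Approximations for Pareto and proper Pareto solutions and their KKT conditions', arXiv:1909.00714 (2019).

[13] D. Li, 'Convexification of a noninferior frontier', *J. Optim. Theory Appl.* **88** (1996), 177–196.

[14] T. Matsui, 'NP-hardness of linear multiplicative programming and related problems', *J. Global Optim.* **9** (1996), 113–119.

[15] B. Mond and T. Weir, 'Generalized concavity and duality', *Generalized concavity in optimization and economics*, edited by S. Schaible and W. T. Ziemba, pp. 263–279 (Academic Press, New York, 1981).

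[16] J. Nash, '$C^1$ isometric imbeddings', *Ann. of Math.* **60** (1954), 383–396.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[18] C. H. Papadimitriou and M. Yannakakis, 'On the approximability of trade-offs and optimal access of web sources', *Proc. 41st IEEE Symposium on Foundations of Computer Science* (2000), 86–92.

[19] S. A. Vavasis, 'Black-box complexity of local minimization', *SIAM J. Optim.* **3** (1993), 60–80.

[20] T. Weir, 'Proper efficiency and duality for vector valued optimization problems', *J. Austral. Math. Soc. Ser. A* **43** (1987), 21–34.

[21] P. Wolfe, 'A duality theorem for nonlinear programming', *Quart. Appl. Math.* **19** (1961), 239–244.

[22] M. Zamani and M. Soleimani-damaneh, 'Proper efficiency, scalarization and transformation in multi-objective optimization: unified approaches', arXiv:1907.01965 (2019).
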